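# WAITING FOR FEWER WORKERS CAN SERIALIZE A NETWORK: TIGHT BOUNDS FOR MULTIPLE MASTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In asynchronous hybrid ADMM, a master updates once a threshold number of its workers have reported. This rule is meant to save time. We determine how much time it can lose when messages and master updates are instantaneous and each worker waits for all of its masters. With $M$ masters and computations of length at most $t_{\max}$, every worker updates at least once per $(M+1)t_{\max}$ time units, against $t_{\max}$ per round in synchronous mode. For infinitely many $M$, this factor is tight up to an additive constant. On a bounded-degree network with constant worker speeds within a factor of ten, lowering three thresholds slows every worker by a factor $\Theta(M)$, and on average about one worker is busy. The collapse persists for an open set of speeds. On large networks of this family it also occurs almost surely when all but twelve workers have bounded, nondegenerate i.i.d. computation times. On quadratic examples, ADMM with a fixed penalty inherits the slowdown. One counter per link prevents it.

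***Index Terms***— Asynchronous ADMM, multiple masters, waiting time, lower bounds, timing anomalies

## 1. INTRODUCTION

Suppose that $N$ workers cooperate to solve

$$\min_{\mathbf x}\ \sum_{i=1}^N f_i(\mathbf x)+h(\mathbf x) \tag{1}$$

where only worker $i$ knows $f_i$. The asynchronous hybrid ADMM (AH-ADMM) of Ma, Ren, Giannakis and Haupt [1] coordinates the workers through $M$ masters, each serving a subset of them. A master updates when enough workers have reported, and it answers only those workers. If every master waits for all of its workers, one obtains synchronous hybrid ADMM (SH-ADMM) [2].

The convergence statement of [1] counts master updates and does not address wall-clock time. The evidence for a gain in time is an experiment on a ten-node ring, with constant worker speeds within a factor of ten, in which lower thresholds reduce waiting. Can this observation become a guarantee, at least up to a constant factor? We show that it cannot. The best general guarantee loses a factor equal to the number of masters, up to an additive constant.

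**Related work.** Threshold waiting for ADMM was studied with one master in [3, 4]. For stochastic gradient methods, recent work shows that synchronous operation is often nearly optimal [5]. Our question is how much worse asynchronous operation can be.

A synchronous network is a marked graph [6], and also an instance of scheduling by edge reversal [7]. Barbosa and Gafni [7], the closest earlier work, show that the concurrency of such a system depends on its initial state and can be very poor. The number of tokens on each cycle is conserved, however, so a good initial state stays good. Early evaluation in marked graphs keeps this conservation law by means of negative tokens [8]. Threshold waiting breaks it. We show that a network can then move by itself from fully parallel to essentially sequential operation, and stay there.

Other anomalies are classical. Relaxing precedence constraints can lengthen a list schedule on a fixed set of identical processors, by a factor below two [9]. Priority rules can destabilize queueing networks [10]. In both cases jobs compete for processors, whereas here every worker has its own. We know of no earlier bound on the slowdown caused by thresholds at multiple masters.

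**Contributions.** In the timing model of Sec. 2, we prove the following.

- C1) For all networks and thresholds, no worker goes longer than $(M+1)t_{\max}$ without an update.
- C2) For infinitely many $M$, there is a network with constant speeds in which all but five workers need more than $(M-4)t_{\max}$ per update in the long run. The other five need half as long. A slowdown of order $M$ also occurs with random computation times.
- C3) On quadratic examples with a fixed penalty, AH-ADMM inherits the slowdown. A simple extra rule guarantees that no worker ever falls behind its synchronous schedule.

Sec. 2 gives the model and the upper bound. Sec. 3 constructs the network, and Sec. 4 proves that it collapses. Sec. 5 treats ADMM and the remedy, and Sec. 6 concludes.

## 2. TIMING OF ASYNCHRONOUS HYBRID ADMM

### 2.1. The protocol

As in [1], the network is a hypergraph. Master $j$ is a set $\mathcal E_j$ of workers and has a threshold $1\le S_j\le|\mathcal E_j|$. We call one local computation a *run*. All workers start their first run at time 0, and two rules apply.

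- **Worker.** At the end of a run, send a *report* to all incident masters. Start the next run as soon as all of them have answered.
- **Master.** On holding $S_j$ unanswered reports, update and answer them.

This is the protocol of [1, Sec. 2.3] with workers that wait for all of their masters. Messages and master updates take no time. Simultaneous reports are delivered one at a time, in an order common to all masters. Run times lie in $(0,t_{\max}]$, and only finitely many runs end in any bounded interval.

Let $R_i(r)$ be the time of the $r$-th report of worker $i$. Its *period* is

$$\pi_i:=\liminf_{r\to\infty}R_i(r)/r .$$

A master is *full* if $S_j=|\mathcal E_j|$. In *synchronous mode* all masters are full. Induction on $r$ then gives $R_i(r)\le rt_{\max}$, so that $\pi_i\le t_{\max}$.

**Example.** Take one master with threshold 2 and three workers with run times $1$, $1+\eta$ and $1+2\eta$, for small $\eta>0$. The fastest worker is paired with the other two in turn. These two have period 2, against $1+2\eta$ in synchronous mode.

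### 2.2. An upper bound

**Theorem 1.** *For all hypergraphs and thresholds, every report is answered within time $Mt_{\max}$. Hence each worker reports at least once in every interval $(s,s+(M+1)t_{\max}]$, and $\pi_i\le(M+1)t_{\max}$.*

*Proof.* We adapt the acyclicity argument for edge reversal [7]. Fix $s\ge0$. Let $J_m$ be the set of masters that hold a report just after time $s$ and do not update in $(s,s+mt_{\max}]$. Clearly $J_{m+1}\subseteq J_m$.

Suppose that $J_m\ne\emptyset$. Choose $j\in J_m$ whose last update is earliest in the order of events, counting a master that has never updated as earliest. Consider a worker $i\in\mathcal E_j$ just after time $s$.

If some $j'\in J_m$ holds a report of $i$, that report came after the last update of $j'$. It therefore came after the last update of $j$, so $j$ holds it too. Otherwise, $i$ is running or receives all its answers by time $s+mt_{\max}$. It then reports during $(s,s+(m+1)t_{\max}]$.

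Thus, if $j\in J_{m+1}$, it would hold reports from all its workers without updating, which is impossible. So $|J_{m+1}|<|J_m|$, and $J_M=\emptyset$. ∎

The example shows that Theorem 1 is tight for one master. The common delivery order is needed. If three masters with threshold 2 serve the same three workers, and each hears from a different worker last, the network deadlocks, as is familiar from quorum protocols [11]. The slowdown below occurs even with ideal communication.

## 3. A NETWORK THAT LOSES ITS PARALLELISM

### 3.1. Construction

Fix $n\ge4$ and put $\ell=n-1$. The network $\mathcal H_n$ has a *chain* of workers $w_1,\dots,w_\ell$ and ten further workers, with the following *nominal* run times.

| Workers | $w_1,\dots,w_\ell$ | $b_1,b_2,b_3$ | $c_1,c_2$ | $a$ | $d_1,d_2,d_3,d_4$ |
|---|---|---|---|---|---|
| Run times | 100 | 10, 12, 14 | 10, 12 | 62 | 10, 12, 14, 16 |

Each pair $\{w_i,w_{i+1}\}$ is a full master. Three stages close the chain into a loop.

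| Stage | Full master | Master with a lowered threshold |
|---|---|---|
| 1 | $P_1=\{w_\ell,b_1,b_2,b_3\}$ | $Q_1=\{b_1,b_2,b_3\}$, threshold 2 |
| 2 | $P_2=\{b_3,c_1,c_2\}$ | $Q_2=\{c_1,c_2,a\}$, threshold 2 |
| 3 | $P_3=\{a,d_1,\dots,d_4\}$ | $Q_3=\{d_1,\dots,d_4,w_1\}$, threshold 3 |

Thus $M=n+4$ and $N=n+9$. A worker has at most three masters, and a master has at most five workers.

Permissions to run, which we call tokens, circulate around the loop. Stage 1 delays every other token, so that tokens approach each other in pairs. Stage 2 drops a token that follows its predecessor too closely, but duplicates each token that it accepts. Stage 3 removes the duplicate.

### 3.2. Token dynamics

Run times are *admissible* if every run of $w_2,\dots,w_{\ell-1}$ lasts at most $100.1$ and every other run is within $0.1$ of its nominal length. They may vary from run to run.

Assign the $r$-th run of $w_i$ to *token* $k=r+\ell-i$. Denote its length by $t(k,i)$ and its end by $F(k,i)$. Token $k$ leaves the chain at time $e_k:=F(k,\ell)$. For $k\ge n$, let $y_k=F(k,0)$ be the time of the answer from $Q_3$ that precedes the run of token $k$ at $w_1$.

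**Lemma 1.** *For admissible run times, each token $k\ge1$ is either accepted or dropped, and the following hold.*

*(i) Tokens $1,\dots,n$ arise from the start-up. If token $k$ is the $m$-th accepted token, it re-enters the chain as token $n+m$, and $97.5\le y_{n+m}-e_k\le110.5$. There are no other tokens.*

*(ii) Every run of a chain worker after its first satisfies*

$$F(k,i)=\max\{F(k,i-1),\,F(k-1,i),\,F(k-2,i+1)\}+t(k,i), \tag{2}$$

*with the third term omitted for $i=\ell$. For $k>n$, worker $w_1$ starts token $k$ at time $y_k$, and $e_k\le y_k+100.1\,\ell$.*

*(iii) If token $k-1$ is accepted and $e_k-e_{k-1}\le110$, then token $k$ is dropped.*

*(iv) For nominal run times, $e_k=100k$ for $k\le n$. Put $e'_k=e_k+24$ for odd $k$ and $e'_k=e_k+14$ for even $k$, and let $k^\circ$ be the last accepted token before $k$. Token $k$ is dropped if $e'_k-e'_{k^\circ}\le120$. If $k=1$ or $e'_k-e'_{k^\circ}\ge130$, it is accepted. It then leaves the chain again at time $e_k+100n+8$ for odd $k$, and $e_k+100n-2$ for even $k$.*

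*Proof.* We verify the following description by induction over events in chronological order. Times are quoted at their nominal values. Every asserted order of reports in the three stages has a nominal margin of at least 2 and involves fewer than 20 run times. It therefore holds for all admissible run times.

*Stage 1.* Put $e_0=0$. Consecutive times $e_k$ are at least one run of $w_\ell$ apart.

For even $k$, master $Q_1$ is empty at $e_k$, and $b_1,b_2,b_3$ start together. It answers $b_1,b_2$ at $e_k+12$. The report of $b_3$ arrives at $e_k+14$ and is held.

For odd $k$, only $b_1,b_2$ start at $e_k$. At $e_k+10$, master $Q_1$ answers $b_3,b_1$, and $b_3$ starts. At $e_k+24$, it answers $b_2,b_3$ and is empty again.

In both cases all three workers report before $e_{k+1}$, so $P_1$ updates exactly at $e_{k+1}$. Write $e'_k$ for the report time of $b_3$, in agreement with (iv). Consecutive times $e'_k$ are nominally at least 90 apart.

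*Stage 2.* At start-up, $c_1,c_2$ report at times 10 and 12 and are answered together by $Q_2$. They restart at $e'_0=14$ and are answered together again at 26. From time 62, master $Q_2$ holds the report of $a$.

For $k\ge1$, both $c_1$ and $c_2$ start at $e'_k$, and they report at $e'_k+10$ and $e'_k+12$. At time $e'_k$, worker $a$ is either held by $Q_2$ or in the second of two consecutive runs. There are two cases.

- If $a$ is still in that run when $c_2$ reports, then $Q_2$ answers $c_1,c_2$. Token $k$ is *dropped*.
- Otherwise $Q_2$ answers $a,c_1$ at a time $\alpha\in[e'_k+10,e'_k+12]$, and then holds the report of $c_2$. At $\alpha+62$, it answers $c_2,a$. Worker $a$ makes a second run, which ends at $\alpha+124$. Token $k$ is *accepted*.

In both cases $c_1,c_2$ have reported and been answered by $Q_2$ by time $e'_k+74<e'_{k+1}$. So $P_2$ updates at $e'_{k+1}$, and the description applies again.

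*Stage 3.* At start-up, $Q_3$ answers $d_1,d_2,d_3$ at time 14 and then holds $d_4$. Master $P_3$ updates at 62, and $Q_3$ answers $d_4,d_1,d_2$ at 74. Workers $d_3,d_4$ report at 76 and 90. They are answered together with $w_1$ at 100. The second run of $w_1$, which is token $n$, ends by time $200.2$.

Now consider an accepted token. When $a$ reports at $\alpha+62$, all four workers $d_i$ start. Before the first of them reports, $Q_3$ holds just the report of $w_1$, as we check below. Master $Q_3$ then answers

- $w_1,d_1,d_2$ at $\alpha+74$;
- $d_3,d_4,d_1$ at $\alpha+134$, after the second report of $a$ has restarted $d_1,d_2$;
- $d_2,d_3,d_4$ at $\alpha+150$.

All four workers report before each report of $a$, so $P_3$ never delays $a$. Worker $w_1$ is answered exactly once. It starts immediately, as shown in the next step, and reports at $\alpha+174$. The next accepted token has $\alpha'\ge\alpha+124$, and its first report from $d_1$ comes at $\alpha'+72\ge\alpha+196$. For the first accepted token, that report comes at $206>200.2$. This completes the check.

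The delay from $e_k$ to the answer for $w_1$ is nominally between 98 and 110, with error at most $0.5$. This proves (i).

*The chain.* A full master makes its $r$-th update when all its workers have made their $r$-th reports. Since $P_1$ never delays $w_\ell$, this gives (2).

Put $\sigma=100.1$. Let $\bar y_k=(k-\ell)\sigma$ for $k\le n$, and $\bar y_k=y_k$ for $k>n$. By Stage 3, consecutive values $\bar y_k$ differ by at least $\sigma$. First runs satisfy $F(k,i)\le\bar y_k+i\sigma$, and (2) extends this bound to all runs. For $k>n$ and $i=1$, the maximum in (2) therefore equals $y_k$. This proves (ii). For nominal run times, the same induction with $\sigma=100$ gives $F(k,i)=\bar y_k+100i$.

Finally, after token $k^\circ$ is accepted, the second run of $a$ ends between $e'_{k^\circ}+134$ and $e'_{k^\circ}+136$. If $e'_k-e'_{k^\circ}\le120$, then $c_2$ reports by $e'_{k^\circ}+132$, and token $k$ is dropped. This also proves (iii), because Stage 1 nominally widens a gap by at most 10. If $e'_k-e'_{k^\circ}\ge130$, then $a$ is already waiting when $c_1$ reports, as it is for $k=1$. The token then re-enters at $e'_k+84$ and leaves $100(n-1)$ later. This proves (iv). ∎

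The number of tokens in circulation is $n$ minus the number of drops, so it never increases. We say that the network *collapses* when the $(n-1)$-th drop occurs.

**Lemma 2.** *Suppose that the run times are admissible and the network collapses. Then, for all large $k$,*

$$e_{k+1}-e_k\ge97+\sum_{i=1}^{\ell}t(k+1,i). \tag{3}$$

*All workers have period $\liminf_k e_k/k$, except for $a,d_1,\dots,d_4$, whose period is half as large.*

*Proof.* An $n$-th drop would leave no token. Worker $w_\ell$ would then never report again, contrary to Theorem 1. So every later token $k$ re-enters as token $k+1$, and Lemma 1(i) and (2) give (3). For each such token, the five exceptional workers report twice and all others once. These reports lie within $O(n)$ time of $e_k$ by Lemma 1. ∎

## 4. SLOWDOWN ANALYSIS

### 4.1. Constant speeds

**Theorem 2.** *Let $n\ge4$ be a power of two. With nominal run times, $\mathcal H_n$ collapses within time $O(M^2)$, and*

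$$\pi_i=100n+3>(M-4)\,t_{\max}$$

*for all workers except $a,d_1,\dots,d_4$, whose period is half as large. For all constant run times in an open neighborhood of the nominal ones, which may depend on $n$, the network also collapses. The same workers then have $\pi_i>(M-5)\,t_{\max}$.*

*Proof.* Lap 0 consists of tokens $1,\dots,n$. Each later lap consists of the tokens that re-enter from the preceding lap. We claim that a lap with $q\ge2$ tokens has the following form. The number $q$ is a power of two, the first token has an odd index, and the exit times are

$$E+2Gu\quad\text{and}\quad E+2Gu+g,\qquad u=0,\dots,q/2-1. \tag{4}$$

Here $G=100n/q$, and $g$ is a multiple of 10 with $100\le g\le G$. Lap 0 has this form with $E=G=g=100$.

We apply Lemma 1(iv) to the tokens in order. Suppose that the first member of a pair in (4) is accepted, as token 1 is. In terms of the times $e'_k$, the second member follows it by $g-10$. The second member is therefore accepted if $g\ge140$ and dropped if $g\le130$.

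The first member of the next pair follows the last accepted token by at least $2G-g+10\ge150$ in the former case. It follows by at least $2G\ge200$ in the latter case. Hence it is accepted too. This also covers the first token of the next lap, which leaves the chain at $E+100n+8=E+2G(q/2)+8$.

If $g\ge140$, the next lap has the form (4) with $g-10$ in place of $g$. If $g\le130$, it consists of $q/2$ tokens spaced $2G$ apart. Unless $q=2$, this is the form (4) with both $G$ and $g$ replaced by $2G$. The first index stays odd because $q$ is even. This proves the claim.

At most $G/10$ laps occur for each $G\in\{100,200,400,\dots,50n\}$. After fewer than $10n$ laps, each of length $100n+8$, one token remains. Its index alternates in parity, so its laps take $100n+8$ and $100n-2$ in turn. Lemma 2 gives the periods.

Only finitely many tokens are accepted or dropped before the collapse. Each decision compares two report times that nominally differ by at least 2. Given the earlier decisions, these times are formed from run times by sums and maxima, so they depend continuously on the run times. The same decisions are thus made in a neighborhood of the nominal values. The right side of (3) is nominally $100(n-1)+97$. It exceeds $(n-1)t_{\max}=(M-5)t_{\max}$ throughout a small enough neighborhood. ∎

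Theorems 1 and 2 locate the worst slowdown between $M-4$ and $M+1$ for these values of $M$. No two reports reach a master $Q_j$ simultaneously in the nominal example, so the tie-breaking convention plays no role.

After the collapse, a nominal lap contains $100n+186$ units of computation. The average number of busy workers is therefore $1+O(1/N)$. The lap also contains at most $M+5$ master updates, about as many as a synchronous round. Counting master updates, as the delay parameter of [1] does, cannot reveal the collapse.

### 4.2. Random run times

The proof of Theorem 2 uses exact spacing and a power of two. Random fluctuations make both unnecessary.

**Theorem 3.** *Let $\mathcal D$ be a distribution on $(0,100]$ with mean $\mu$ and positive variance. There are $n_0$ and $C$, depending only on $\mathcal D$, such that the following holds for every $n\ge n_0$. Let the run times of $w_2,\dots,w_{\ell-1}$ be i.i.d. with law $\mathcal D$. Let those of the other twelve workers be arbitrary fixed sequences within $0.1$ of their nominal values. Then $\mathcal H_n$ collapses in expected time at most $Cn^5$. Almost surely, $\pi_i\ge(M-7)\mu$ for all workers except $a,d_1,\dots,d_4$, which satisfy half this bound.*

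*Proof.* **Step 1: one passage through the chain.** We derive a bound of Lindley type [12]. Let $k-1>n$ and $\xi_l=t(k,l)-t(k-1,l)$. We claim that

$$e_k-e_{k-1}\le\max\Big\{y_k-y_{k-1}+\sum_{l=1}^{\ell}\xi_l,\ \ 100.1+\max_{2\le i\le\ell}\sum_{l>i}\xi_l\Big\}. \tag{5}$$

If token $k$ never waits in the chain, then $e_k=y_k+\sum_l t(k,l)$. Since $e_{k-1}\ge y_{k-1}+\sum_l t(k-1,l)$, the first bound applies.

Otherwise, let $w_i$ be the last worker at which token $k$ waits. Then $i\ge2$, and the token starts there at $\theta=\max\{F(k-1,i),F(k-2,i+1)\}$, with the second term omitted for $i=\ell$. So $e_k=\theta+\sum_{l\ge i}t(k,l)$. By (2), token $k-1$ starts at $w_{i+1}$ no earlier than $\theta$. Hence $e_{k-1}\ge\theta+\sum_{l>i}t(k-1,l)$, which also holds for $i=\ell$. Subtracting gives the second bound.

**Step 2: many passages.** Condition on the history up to a time at which $q\ge2$ tokens circulate. Let $k-1$ and $k$ be the next two indices above $n$ to enter the chain. As long as no drop occurs, these tokens re-enter as $k-1+uq$ and $k+uq$, for $u=1,2,\dots$. Follow them for $n$ passages. By Theorem 1 and Lemma 1, this takes time at most $C_1n^2$, with $C_1$ an absolute constant. Theorem 1 also gives $y_k-y_{k-1}\le100.1(n+5)\le200n$ for $n\ge6$.

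Put $\nu=n-3$. These passages involve $m=n\nu$ differences $\xi_l$ at the workers $w_2,\dots,w_{\ell-1}$. The corresponding runs are distinct because $q\ge2$, and none has started yet. The differences are thus i.i.d. and independent of the history, with mean zero and positive variance. Order them by passage and then by worker, and let $W_j$ be the sum of the last $j$.

In each passage, the three stages widen the gap by at most 13, and the two end workers widen it by at most $0.4$. Iterating (5) therefore bounds the final exit gap by

$$\max\Big\{214n+W_m,\ \ 101+\max_{0\le j\le m}\big(W_j+14j/\nu\big)\Big\}. \tag{6}$$

Let $\mathcal G$ be the event that $W_j\le-214j/\nu$ for all $j\le m$. On $\mathcal G$, the bound (6) is at most 101. By Lemma 1(iii), some token is then dropped within time $C_1n^2$.

**Step 3: the probability of $\mathcal G$.** Every real sequence of length $m$ has a cyclic shift whose $j$-th partial sum is at most $j/m$ times the total, for all $j$. To see this, subtract the mean and start just after a largest partial sum; this is the cycle lemma [13]. All cyclic shifts of our sequence have the same law, so

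$$\Pr(\mathcal G)\ge\frac1m\Pr(W_m\le-214n).$$

Since $m/n^2\to1$, the central limit theorem gives $\Pr(\mathcal G)\ge c/n^2$ for $n\ge n_0$, where $c>0$ depends only on $\mathcal D$.

Repeating this attempt shows that the expected time to the next drop is $O(n^4)$. The collapse needs $n-1$ drops, so its expected time is $O(n^5)$. The periods follow from Lemma 2, the strong law of large numbers, and $\nu=M-7$. ∎

Theorem 3 covers run times that are uniform on $[10,100]$, as well as arbitrarily small jitter. In both cases the synchronous period is at most $100.1$. We have not tried to optimize the exponent 5.

## 5. CONSEQUENCES FOR AH-ADMM

### 5.1. Time to a given accuracy

Take $h=0$ and scalar costs $f_i(x)=\frac12(x-\beta_i)^2$ in (1), and start all variables at zero. In [1], a run of worker $i$ computes

$$x_i=\arg\min_x\ f_i(x)+\sum_{j:\,i\in\mathcal E_j}\Big(\lambda_{ij}x+\frac\rho2(x-\hat z_j)^2\Big),$$

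where $\hat z_j$ is its last answer from master $j$. A new answer $z_j$ adds $\rho(x_i-z_j)$ to $\lambda_{ij}$. The master's update may include a proximal term with weight $\gamma\ge0$. Let $\Theta(\varepsilon)$ be the time from which on $\|\mathbf x-x^\star\mathbf 1\|\le\varepsilon$, where $\mathbf x$ collects the latest reports.

Form $\mathcal H'_n$ by adding two workers $p_+,p_-$ with run time 10 to the master $\{w_1,w_2\}$, which stays full. Form $\mathcal H''_n$ by further adding a master with threshold 1 that serves all workers except $p_\pm$. Neither addition changes the timing, since $p_\pm$ always report before $w_1$ and a master with threshold 1 answers at once. Write $\beta_\pm$ and $x_\pm$ for the data and iterates of $p_\pm$.

**Corollary 1.** *Let $n\ge4$ be a power of two and use nominal run times. Compare AH-ADMM with its synchronous mode for the same $\rho>0$ and $\gamma$.*

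*(a) On $\mathcal H'_n$, let $\beta_\pm=\pm1$ and let all other $\beta_i$ vanish. For every $\gamma\ge0$, the ratio $\Theta_{\rm async}(\varepsilon)/\Theta_{\rm sync}(\varepsilon)$ tends to $n+0.03$ as $\varepsilon\to0$.*

*(b) On $\mathcal H''_n$ with $\gamma=0$, the limit inferior of this ratio is at least $c(\rho)\,n$ for all data with $\beta_+\ne\beta_-$. The constant $c(\rho)>0$ depends only on $\rho$.*

*Proof.* Workers $p_\pm$ receive identical answers. Subtracting their updates shows that, in either mode, their $r$-th reports satisfy

$$x_+-x_-=(\beta_+-\beta_-)(1+\rho)^{-r}. \tag{7}$$

These reports occur at time $(100+o(1))r$ in synchronous mode. By the proof of Theorem 2, they occur at time $(100n+3+o(1))r$ in asynchronous mode.

In (a), the contributions of $p_+$ and $p_-$ to their master cancel. All $z_j$ and all other $x_i$ therefore stay zero. The error is $\sqrt2(1+\rho)^{-r}$ in both modes, which proves (a).

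In (b), equation (7) gives $\Theta_{\rm async}(\varepsilon)\ge(100n-o(1))\log(1/\varepsilon)/\log(1+\rho)$. It remains to show that SH-ADMM has a linear rate independent of $n$. We use the standard argument of [2, 14].

Write the constraints $x_i=z_j$ as $\mathbf{Ax}=\mathbf{Bz}$. No worker has more than four masters, so $\|\mathbf A\|\le2$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf B$, and let $\mathbf L=\mathbf A^\top(\mathbf I-\boldsymbol\Pi)\mathbf A$. Then $\mathbf x^\top\mathbf{Lx}$ is the sum, over all masters, of the squared deviations of $\mathbf x$ from its mean on that master.

Let $\bar x$ be the mean on the large master. The squared deviations from $\bar x$ on that master sum to at most $\mathbf x^\top\mathbf{Lx}$. Passing from $x_\pm$ through its master's mean and $x_{w_1}$ gives $(x_\pm-\bar x)^2\le3\,\mathbf x^\top\mathbf{Lx}$. The second smallest eigenvalue of $\mathbf L$ is thus at least $1/7$.

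The iterates satisfy $\mathbf{Bz}^k=\boldsymbol\Pi\mathbf{Ax}^k$, and $\boldsymbol\lambda^k$ lies in the range of $(\mathbf I-\boldsymbol\Pi)\mathbf A$. Choose the optimal multiplier in that range, and let tildes denote errors. With $\boldsymbol\Delta=\mathbf B(\mathbf z^{k+1}-\mathbf z^k)$, the worker update reads

$$\tilde{\mathbf x}^{k+1}+\mathbf A^\top\tilde{\boldsymbol\lambda}^{k+1}+\rho\mathbf A^\top\boldsymbol\Delta=\mathbf 0. \tag{8}$$

Put $V_k=\rho\|\mathbf B\tilde{\mathbf z}^k\|^2+\|\tilde{\boldsymbol\lambda}^k\|^2/\rho$. Multiply (8) by $\tilde{\mathbf x}^{k+1}$ and use $\mathbf A\tilde{\mathbf x}^{k+1}=\mathbf B\tilde{\mathbf z}^{k+1}+(\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k)/\rho$. This yields

$$V_k-V_{k+1}\ge2\|\tilde{\mathbf x}^{k+1}\|^2+\rho\|\boldsymbol\Delta\|^2 .$$

Equation (8) and the eigenvalue bound also give

$$V_{k+1}\le4\rho\|\tilde{\mathbf x}^{k+1}\|^2+\frac7\rho\big(\|\tilde{\mathbf x}^{k+1}\|+2\rho\|\boldsymbol\Delta\|\big)^2\le K(V_k-V_{k+1}),$$

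where $K=2\rho+7/\rho+56$. Hence $\|\tilde{\mathbf x}^{k+1}\|^2\le(1+1/K)^{-k}V_0$. This proves (b) with $c(\rho)=\log(1+1/K)/(2\log(1+\rho))$. ∎

These examples are consistent with the experiment in [1]. Consider a virtual master with threshold 2 whose host has no other master. It never holds another worker's report for longer than $t_{\max}$, because the host is either waiting or running. Our masters $Q_j$ have no such private worker.

### 5.2. A remedy

A threshold master may hold a report even though its sender lags behind all of the master's other workers. One counter per link prevents this, in the manner of a local synchronizer [15].

**Proposition 1.** *Let each master count the reports received from each of its workers. Let it update and answer all held reports whenever it holds $S_j$ of them or the smallest count increases. Then, for all networks, thresholds and run times, every $R_i(r)$ is at most its value in synchronous mode with the same run times.*

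*Proof.* The claim holds for $r=1$. Master $j$ has answered all $r$-th reports by time $\max_{i\in\mathcal E_j}R_i(r)$, when its smallest count reaches $r$. By induction, this is no later than its $r$-th synchronous update. Every worker therefore starts and finishes run $r+1$ no later than in synchronous mode. ∎

The modified masters can still proceed without a straggler. Proposition 1 concerns timing only and makes no claim about convergence of the iterates.

## 6. CONCLUSIONS

With instantaneous communication and workers that wait for all of their masters, threshold waiting keeps every period below or at $(M+1)t_{\max}$. For infinitely many $M$, this factor is tight up to an additive constant, even with constant speeds and only three lowered thresholds. On the constructed networks, the loss is permanent, occurs under random run times, and carries over to ADMM with a fixed penalty. A wall-clock guarantee for AH-ADMM that matches synchronous operation must therefore restrict the network or thresholds, or change the waiting rule. Counting reports on each link suffices to match the synchronous update rate.
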